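# Subspace Clustering and Gaussian Mixture Learning from Two Observations per Source

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies mixtures of $k$ Gaussian classes in dimension $p$, with unknown means and unknown class-dependent covariances, when every unlabeled source is observed twice. If the covariances are bounded by the identity, we cluster at squared separation $O(\log k)$, the statistically optimal order, in time polynomial in $p$ and in the inverse of the smallest class weight. Without any assumption on separation or weights, we learn the mixture in total variation in time quasi-polynomial in $p$, $k$ and the logarithm of the conditioning. With one observation per source, known statistical query lower bounds for these two families are superpolynomial and exponential in $k$, respectively. Consequences are drawn for subspace clustering and for user grouping in massive MIMO.**

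## I. Introduction

In many clustering problems the classes differ by their covariance matrices. Subspace clustering is the standard example. Couillet and Kammoun [1] showed that a suitably flat kernel detects such differences in large dimensions through the quantity $\operatorname{tr}(C_a-C_b)^2$ (see also [2]). They also noted that, in wireless communications, each user supplies several independent observations from its unknown class, and they used these copies to reduce the variance of the kernel eigenvectors. Their analysis keeps the number $k$ of classes fixed. It leaves open how many copies are needed, and at what separation, when $k$ is large.

For large $k$ and one observation per source, the obstacle is computational. If all covariances equal the identity, polynomial time suffices at squared mean separation $\log^{1+c}k$ [3], and at $O(\log k)$ when all distances are comparable [4]. Unknown covariances change the picture. Even with a common covariance bounded by the identity, statistical query algorithms need complexity $p^{\Omega(1/\epsilon)}$ to learn the mixture at separation $k^\epsilon$ [5]. For general mixtures they need $p^{\Omega(k)}$ [6], and there is also cryptographic evidence of hardness [7]. For separated zero-mean classes, the algorithm of [8] is polynomial in $p$, but its cost bound is triply exponential in the inverse smallest weight. See [9] for recent algorithms under a bound on the condition number.

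Repeated observations have been used before. Canonical correlation analysis of two views clusters at a mean separation polynomial in $k$ [10]. Three views give efficient algorithms under rank conditions [11], and $2k-1$ observations identify any mixture [12].

The purpose of this article is to show that *two* observations remove both barriers above, with no rank condition.

- For covariances bounded by the identity and weights at least $w$, we cluster in time polynomial in $p$ and $1/w$ as soon as $|\mu_a-\mu_b|^2+\operatorname{tr}(C_a-C_b)^2$ exceeds a constant times $\log k$. This order cannot be improved.
- For arbitrary weights and no separation, we learn the mixture to accuracy $\delta$ in time $(pk\log(2/\tau)/\delta)^{O(\log^2k)}$. Here the data are scaled so that $|\mu_a|\le1$ and $\tau I\preceq C_a\preceq I$.

To our knowledge, neither result was known for any fixed number of observations per source.

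Several ideas are borrowed. The low rank of a two-view moment matrix is used in [10]. Building a space of high-degree polynomials one degree at a time is due to [3], and was developed in [4]. Those works estimate tensor powers of the parameters, which one Gaussian observation does not provide for covariances. We work instead with powers of quadratic polynomials in Bargmann's space [13]. The second result uses a variant of the small covers of [14], followed as there by a likelihood maximization. It also uses warm starts along decreasing noise levels, as in [15], and a guessing step in the spirit of [16].

## II. Main Results

Let $P_a=\mathcal N(\mu_a,C_a)$, $a=1,\ldots,k$, be laws on $\mathbb R^p$ with weights $w_a$, where $k\ge2$. A *source* draws a hidden class $a$ with probability $w_a$ and reveals two independent observations from $P_a$. Sources are independent, with common law

$$\mathbb P_2=\sum_{a=1}^k w_a\,P_a\otimes P_a .$$

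We write $|\cdot|$ for the Euclidean norm of vectors and tensors, and take $\delta\in(0,1/2]$. The *cost* of an algorithm bounds both its number of sources and its number of operations. We use exact real arithmetic, allow Gaussian random numbers, and count an eigendecomposition as polynomially many operations. Constants in $O(\cdot)$ are absolute.

A *$\delta$-accurate kernel* is a $\{0,1\}$-valued function $\kappa$ of two sources such that, for all $a,b$ and fresh sources from classes $a$ and $b$,

$$\Pr(\kappa\ne 1_{a=b})\le\delta .$$

On $n$ fresh sources, the kernel matrix (with unit diagonal) is then exactly the block matrix of the classes, with probability at least $1-n^2\delta$.

*Assumption 1 (Bounded Covariances):* For each $a$, $w_a\ge w$ and $0\preceq C_a\preceq I_p$.

The means are unrestricted, and the covariances may be singular.

*Theorem 1 (Clustering at Optimal Separation):* There is an absolute constant $c_0$ with the following property. Let Assumption 1 hold and suppose that, for all $a\ne b$,

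$$|\mu_a-\mu_b|^2+\operatorname{tr}(C_a-C_b)^2\ \ge\ c_0\log(k/\delta). \tag{1}$$

Given $k,w,\delta$, an algorithm of cost $(p/(w\delta))^{O(1)}$ returns, with probability at least $1-\delta$, a $\delta$-accurate kernel. The kernel can be evaluated within the same cost.

The kernel compares two sources $(x_1,x_2)$ and $(x_3,x_4)$ through the complex vectors

$$z^{(1)}=\frac{(x_1-x_3)+\mathrm i(x_2-x_4)}{\sqrt2\,(1+\mathrm i)},\qquad z^{(2)}=\frac{(x_1-x_2)+\mathrm i(x_3-x_4)}{2}. \tag{2}$$

If the classes agree, both vectors are centered and circularly symmetric, and every polynomial of unit Bargmann norm has second moment at most one. If they differ, a suitably normalized power of $z^{\mathsf T}(\mu_a-\mu_b)$ or of $z^{\mathsf T}(C_a-C_b)z$, of degree $O(\log(k/\delta))$, is very large. The algorithm learns spaces of only $k^4$ polynomials that nearly contain these powers.

*Remark 1 (Optimality of the Separation):* Take equal weights, $\mu_a=0$ and $C_a=\frac12(I_p+\frac12\Pi_a)$, where the $\Pi_a$ are mutually orthogonal projectors of rank $s=\lfloor\log k\rfloor$. The left side of (1) equals $s/8$. Relative to $\mathcal N(0,I_p/2)$, the likelihood ratios of different classes are independent. Hence four observations from one random class have $\chi^2$-divergence at most $(16/9)^s/k\to0$ from pure noise. The divergence for two independent sources also vanishes. So no $\frac13$-accurate kernel exists for large $k$, even if the parameters are known.

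Theorem 1 does not cover classes that differ only along a few very thin directions, such as the hard instances of [6]. Our second result does.

*Assumption 2 (Normalization):* For each $a$, $|\mu_a|\le1$ and $\tau I_p\preceq C_a\preceq I_p$.

After scaling, every mixture with invertible covariances satisfies this for some $\tau>0$.

*Theorem 2 (Learning Arbitrary Mixtures):* Let Assumption 2 hold, and put $L=pk\log(2/\tau)/\delta$. Given $k,\tau,\delta$, an algorithm of cost $L^{O(\log^2k)}$ returns a list $\mathcal L$ of Gaussian laws and weights $\lambda_g$ such that, with probability at least $1-\delta$,

$$d_{\rm TV}\Big(\mathbb P_2,\ \sum_{g\in\mathcal L}\lambda_g\,g\otimes g\Big)\le\delta .$$

In particular, $\sum_g\lambda_g g$ is within $\delta$ of $\sum_aw_aP_a$. The list may have more than $k$ members.

The proof first uses the second observation to confine $C_au$ to a short list, for any chosen vector $u$. Since $C_a$ is symmetric, guessing $C_au$ for $O(\log k)$ random vectors $u$ then selects the right entry in the list of every column of $C_a$.

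*Corollary 1 (Clustering Under Small Overlap):* Let Assumption 2 hold, let $w_a\ge w$, and suppose that $\int\sqrt{P_aP_b}\le\delta w^2/(20k)$ for all $a\ne b$. Then a $\delta$-accurate kernel is found with probability at least $1-\delta$ at cost $(L/w)^{O(\log^2k)}$.

*Remark 2 (Relation to Subspace Clustering):* Let $\mu_a=0$ and $w_a\ge w$. If the $C_a$ are projectors of equal rank, then $\operatorname{tr}(C_a-C_b)^2=2\sum_i\sin^2\theta_i$, where the $\theta_i$ are the principal angles. Theorem 1 only needs this sum to be of order $\log k$, so the subspaces may share almost all their dimensions. The classical guarantees [17], [18] use far fewer data, but need the squared cosines to be small on average.

More generally, let $C_a\preceq I_p$ have pairwise distinct ranges. There is then $\rho>0$ such that, for each pair, some unit vector has variance zero in one class and at least $\rho$ in the other. Adding isotropic noise of variance $\tau$ gives overlaps at most $\sqrt2(\tau/\rho)^{1/4}$, by (7) below. Given $\rho$, take $\tau=\rho(\delta w^2/(30k))^4$ and divide the data by $\sqrt2$. Corollary 1 then clusters these subspaces at cost $(p\log(2/\rho)/(w\delta))^{O(\log^2k)}$.

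## III. Application to Wireless Communications

A base station with $p$ antennas groups its users according to the statistics of their channels [1], [19]. Suppose that a user of group $a$ has channel $h\sim\mathcal{CN}(m_a,\Gamma_a)$, with $\Gamma_a\preceq I_p$, and is observed in two independent fading blocks. The mean $m_a$ accounts for a line-of-sight path.

If each group holds a fraction at least $w$ of the users, the real vectors $\sqrt2(\operatorname{Re}h,\operatorname{Im}h)$ satisfy Assumption 1. The left side of (1) becomes

$$2|m_a-m_b|^2+2\operatorname{tr}(\Gamma_a-\Gamma_b)^2 .$$

Two channel observations per user therefore suffice for polynomial-time grouping as soon as this quantity reaches a constant times $\log(k/\delta)$. The number of observations per user grows neither with $p$ nor with $k$, and no angular model or array calibration is needed. Once trained, the kernel also applies to newly arriving users.

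The price is paid in the number of training users, which our proof bounds by a polynomial of large degree. We make no claim about the regime of [1], where this number is proportional to $p$.

## IV. Concluding Remarks

A second observation only doubles the data that a source supplies, yet it changes the computational cost. It brings clustering with bounded covariances to the optimal separation order in polynomial time, and the learning of general Gaussian mixtures to quasi-polynomial time.

We do not know whether Theorem 2 holds at polynomial cost. Reducing the exponent of Theorem 1 to a practical value is also open.

## Appendix A. Estimating a Span from Two Copies

Both theorems use the following lemma. It assumes nothing about the labels that fail its two conditions, which lets us treat one scale at a time.

*Lemma 1 (Span of Conditional Means):* Let $\alpha$ take at most $r$ values, and let $Y,Y'\in\mathbb R^N$ be i.i.d. given $\alpha$. Let $s\ge1$ and $\eta,\pi,\beta\in(0,\frac12]$. At cost $(Ns/(\eta\pi\beta))^{O(1)}$, one finds a subspace $U$ of dimension at most $r$ such that, with probability at least $1-\beta$,

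$$\operatorname{dist}(\mathrm E[Y\mid\alpha],U)\le\eta$$

for every value $\alpha$ that has probability at least $\pi$ and satisfies $\mathrm E[|Y|^2\mid\alpha]\le s$.

*Proof:* Put $M=2s/\eta$, $\tilde Y=Y1_{|Y|\le M}$ and $y_\alpha=\mathrm E[\tilde Y\mid\alpha]$. For the labels concerned, $|y_\alpha-\mathrm E[Y\mid\alpha]|\le s/M=\eta/2$. The matrix

$$A=\mathrm E[\tilde Y\tilde Y'^{\mathsf T}]=\sum_\alpha\Pr(\alpha)\,y_\alpha y_\alpha^{\mathsf T}$$

is nonnegative definite, of rank at most $r$. Its symmetrized empirical version $\hat A$ from $n$ copies satisfies $\mathrm E\|\hat A-A\|_F^2\le M^4/n$. Choose $n$ so that $\|\hat A-A\|\le\pi\eta^2/8$ with probability at least $1-\beta$.

Let $U$ be spanned by the top $\min(r,N)$ eigenvectors of $\hat A$. For a unit vector $v\perp U$, Weyl's inequality gives

$$\pi(v^{\mathsf T}y_\alpha)^2\le v^{\mathsf T}Av\le2\|\hat A-A\|\le\pi\eta^2/4 .\qquad\blacksquare$$

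## Appendix B. Proof of Theorem 1

### 1) Polynomials of a complex Gaussian vector

For polynomials on $\mathbb C^p$ with real coefficients, the Bargmann product is

$$\langle f,f'\rangle=(f(\partial)f')(0)=\mathrm E\big[f(\zeta)\overline{f'(\zeta)}\big],\qquad\zeta\sim\mathcal{CN}(0,I_p).$$

It is rotation invariant, monomials are orthogonal, and $g(\partial)$ is the adjoint of multiplication by $g$. If $f$ is homogeneous of degree $n$ with symmetric coefficient tensor $F$, then $\|f\|^2=n!|F|^2$. Since symmetrization is a contraction,

$$\mathrm E|f(\zeta)|^4=\|f^2\|^2\le\tbinom{2n}{n}\|f\|^4\le4^n\|f\|^4. \tag{3}$$

Let $x_1,x_2\sim P_a$ and $x_3,x_4\sim P_b$ be independent. Fix $m\in\{1,2\}$ and let $z=z^{(m)}$ be as in (2). Put $D=\frac12(C_a-C_b)$, $\Sigma=\frac12(C_a+C_b)$, and

$$g(u)=u^{\mathsf T}(\mu_a-\mu_b)/\sqrt2\ \ \text{if }m=1,\qquad g(u)=\tfrac12u^{\mathsf T}Du\ \ \text{if }m=2 .$$

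In both cases,

$$\mathrm E\exp(u^{\mathsf T}z+v^{\mathsf T}\bar z)=\exp\big(g(u)+g(v)+u^{\mathsf T}\Sigma v\big). \tag{4}$$

Write $d=d_m=\|g\|$. The left side of (1) equals $2d_1^2+8d_2^2$. Let $\mathcal H_j$ be the space of homogeneous polynomials of degree $mj$. When $d>0$, set

$$h_j=\frac{g^j}{d^j\sqrt{j!}},\qquad\gamma_j=\frac{d^j}{\sqrt{j!}} .$$

*Lemma 2 (Moment Bounds):* If $a=b$, then $\mathrm E|f(z)|^2\le\|f\|^2$ for every $f$. If instead $1\le j\le d^2$, then:

(i) Multiplication by $g/(d\sqrt j)$ has norm at most $\sqrt2$ from $\mathcal H_{j-1}$ to $\mathcal H_j$. In particular, $\|h_j\|\le2^{j/2}$.

(ii) For $f\in\mathcal H_j$, $\mathrm Ef(z)=\gamma_j\langle f,h_j\rangle$ and $\mathrm E|f(z)|^2\le3^j\gamma_j^2\|f\|^2$.

(iii) $\Pr(|g(z)|<d^2/2)\le2e^{-c_1d^2}$ for an absolute constant $c_1>0$.

*Proof:* (i) Leibniz's rule gives

$$g(\partial)(gf)=g\cdot g(\partial)f+d^2f+1_{m=2}\,(D^2z)^{\mathsf T}\nabla f .$$

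In an eigenbasis of $D$, the last operator is diagonal on monomials. As $\|D\|\le\frac12$, its norm on $\mathcal H_{j-1}$ is at most $(j-1)/2\le d^2$. Let $M_j$ be the squared norm of multiplication by $g$ from $\mathcal H_{j-1}$ to $\mathcal H_j$, with $M_0=0$. Taking the inner product with $f$ gives $M_j\le M_{j-1}+2d^2$. Hence $M_j\le2jd^2$.

(ii) Applying $f(\partial_u)$ to (4) at $u=v=0$ gives $\mathrm Ef(z)=\langle f,g^j\rangle/j!$. Now apply $f(\partial_u)f(\partial_v)$, and write $f_1=e^{g(\partial)}f$. By adjointness and $0\preceq\Sigma\preceq I_p$,

$$\mathrm E|f(z)|^2=f_1(\partial_u)f_1(\partial_v)e^{u^{\mathsf T}\Sigma v}\big|_{u=v=0}=\langle f_1,f_1(\Sigma\,\cdot)\rangle\le\|f_1\|^2 .$$

If $a=b$, then $f_1=f$, which proves the first claim of the lemma. Otherwise, the terms $g(\partial)^if/i!$ have distinct degrees, so (i) gives

$$\frac{\|f_1\|^2}{\|f\|^2}\le\sum_{i=0}^j\frac{j!}{(j-i)!}\frac{(2d^2)^i}{(i!)^2}=\sum_{i=0}^j\binom ji2^i\gamma_i^2\le3^j\gamma_j^2 .$$

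The last step holds because $\gamma_i$ is nondecreasing for $i\le d^2$.

(iii) The variable $\operatorname{Re}g(z)$ has mean $d^2$. For $m=1$, it is Gaussian with variance at most $d^2$. For $m=2$, it has the form $\sum_i\lambda_i\xi_i^2$, with independent standard Gaussians $\xi_i$, $\max|\lambda_i|\le1$ and $\sum\lambda_i^2\le d^2$. Bernstein's inequality applies. $\blacksquare$

### 2) Construction at one scale

Set $r=k^4$ and $t=\lceil\log_2(16r/\delta)\rceil$. Let $R_0^2$ be a constant multiple of $t$ such that $R_0^2\ge128t$ and $2e^{-c_1R_0^2}\le\delta/2$. For $c_0$ large, (1) gives $\max(d_1,d_2)\ge R_0$ for every pair $a\ne b$.

Fix $m$, a scale $R\ge R_0$ and $\eta\in(0,\frac12]$. Call $(a,b)$ a *target* if $d_m\in[R,2R)$. For $j=0,\ldots,t$, we build a vector $\phi_j$ of at most $r$ polynomials in $\mathcal H_j$ whose Gram matrix is within $\eta$ of the identity in operator norm. We start from $\phi_0=1$ and use fresh randomness at each step.

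*Enlargement.* Let $W$ be spanned by the products of the entries of $\phi_{j-1}$ with the monomials of degree $m$. Then $\dim W\le N=rp^2$. Draw $n$ vectors $\zeta\sim\mathcal{CN}(0,I_p)$. Apply Gram–Schmidt to these products for the empirical mean of $\operatorname{Re}f(\zeta)\overline{f'(\zeta)}$, discarding null vectors, and call the result $\psi$.

By (3), the empirical Gram matrix of an orthonormal basis of $W$ has mean squared Frobenius error at most $N^216^t/n$. So for $n$ polynomial in $N$, $2^t$, $1/\eta$ and the inverse failure probability, $\psi$ is a basis of $W$ whose true Gram matrix is within $\eta$ of the identity.

*Compression.* Draw four sources. Form $z$ by (2) from their four first observations, and $z'$ from their four second observations. Given the four classes, which take $r$ values, $z$ and $z'$ are i.i.d. The value $(a,a,b,b)$ has probability at least $w^4$, and under it $z$ has the law (4).

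Put $\Gamma_j=R^j/\sqrt{j!}$ and $Y=\operatorname{Re}\psi(z)/\Gamma_j$, and define $Y'$ likewise from $z'$. For a target, $1\le\gamma_j/\Gamma_j\le2^t$. Under the value $(a,a,b,b)$, Lemma 2(ii) gives

$$\mathrm EY=\frac{\gamma_j}{\Gamma_j}\,c,\qquad c=(\langle\psi_i,h_j\rangle)_i,\qquad\mathrm E|Y|^2\le2N12^t .$$

Lemma 1 yields a matrix $U$ with at most $r$ orthonormal columns whose range is within $\eta$ of $c$ for every target. Set $\phi_j=U^{\mathsf T}\psi$.

The cost of these steps does not depend on $R$. The polynomials are never expanded: evaluating $\phi_j$ at a point takes $j$ matrix–vector products of size at most $r\times N$.

*Error.* For a target, let $e_j$ be the distance from $h_j$ to the span of $\phi_j$. By Lemma 2(i), $\operatorname{dist}(h_j,W)\le\sqrt2\,e_{j-1}$.

Let $J$ be the map $y\mapsto y^{\mathsf T}\psi$, so that $c=J^*h_j$. Since $\|J^*J-I\|\le\eta$, the operator $JJ^*$ is within $\eta$ of the projector on $W$. Hence $Jc$ is within $\eta2^{j/2}$ of the projection of $h_j$ on $W$. It is also within $2\eta$ of the span of $\phi_j$. Therefore $e_j\le\sqrt2\,e_{j-1}+3\eta2^{j/2}$. As $e_0=0$,

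$$e_t\le3t\,2^{t/2}\eta .$$

We choose $\eta=2^{-O(t)}$ so that

$$4^{t+1}3^te_t^2\le\delta/2. \tag{5}$$

### 3) The kernel

Run the construction for $m=1,2$ and for all scales $R=2^iR_0\le4\sqrt{p/\delta}$, $i\ge0$. There are $O(t\log(p/\delta))$ steps, and $2^t=(k/\delta)^{O(1)}$. So all steps succeed with probability at least $1-\delta$ at cost $(p/(w\delta))^{O(1)}$.

For two fresh sources, form (2) from their own observations. Set $\kappa=0$ if $|z^{(1)}|>2\sqrt{p/\delta}$, or if

$$|\phi_t(z^{(m)})|\ge8^{-t}\Gamma_t \tag{6}$$

for some $m$ and $R$. Otherwise set $\kappa=1$.

*Equal classes.* Since $\mathrm E|z^{(1)}|^2\le p$, the first event has probability at most $\delta/4$. By Lemma 2, $\mathrm E|\phi_t(z)|^2\le2r$. Also $\Gamma_t^2\ge(R^2/t)^t$. So (6) has probability at most $2r(64t/R^2)^t$. The sum over $m$ and $R$ is at most $8r2^{-t}\le\delta/2$.

*Different classes.* If $d_1>4\sqrt{p/\delta}$, the first event holds with probability at least $1-\delta/4$. Otherwise, since $d_2\le\sqrt p$, the pair is a target for some $m$ and $R$. Write $h_t=y^{\mathsf T}\phi_t+f$, with $\|f\|=e_t$ and $|y|\le2^{t/2+1}$. By Lemma 2 and (5), with probability at least $1-\delta$,

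$$|h_t(z)|\ge2^{-t}\gamma_t\qquad\text{and}\qquad|f(z)|\le2^{-t-1}\gamma_t .$$

Then $|\phi_t(z)|\ge2^{-3t/2-2}\gamma_t\ge8^{-t}\Gamma_t$, so (6) holds. $\blacksquare$

## Appendix C. Proof of Theorem 2

### 1) Listing vectors from their powers

The next lemma is a variant of the small covers of [14]. We prove it in the form that we need.

*Lemma 3 (Small Cover):* Let $r\ge2$ and $\epsilon\in(0,\frac12]$. There are $t=O(\log r)$ and $\eta=(\epsilon/p)^{O(t)}$ with the following property. Given a subspace $V\subset\bigoplus_{j=0}^t(\mathbb R^p)^{\otimes j}$ of dimension at most $r$, one computes at cost $(p/\epsilon)^{O(\log r)}$ a list with a point within $\epsilon$ of every $v$ such that

$$|v|\le1\qquad\text{and}\qquad\operatorname{dist}\big((v^{\otimes j})_{j\le t},V\big)\le\eta .$$

*Proof:* Call such a $v$ a solution. Put $K=1000$ and $\sigma_0=\epsilon(8K)^{-\lceil\log_2p\rceil}$. Choose an odd $n=O(\log r)$, $t=100n$ and $\eta$ such that

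$$\sqrt{t+2}\,\big(0.44^{n/2}+\eta(3/\sigma_0)^t\big)<\frac1{r+1}.$$

For a set $S$ of coordinates, let $V_S$ be the projection of $V$ on the tensors indexed by $S$. Let $\sigma\in[\sigma_0,1]$. Call $c\in\mathbb R^S$ *$\sigma$-admissible* if $|c|\le2$ and there is a linear functional $\mathcal E$, on polynomials of degree at most $t$ in $x\in\mathbb R^S$, with $\mathcal E1=1$ and

$$\eta^{-2}\operatorname{dist}\big((\mathcal Ex^{\otimes j})_{j\le t},V_S\big)^2+\sum_{j=0}^t\sigma^{-2j}\big|\mathcal E(x-c)^{\otimes j}\big|^2\le t+2 .$$

Admissibility is decided by least squares. If $v$ is a solution and $|v_S-c|\le\sigma$, evaluation at $v_S$ shows that $c$ is admissible.

*Claim.* For $\rho\ge K\sigma$, a ball of radius $2\rho$ contains at most $8r$ admissible points at mutual distances at least $\rho$.

Suppose not, and let $o$ be the center. By the pigeonhole principle, there are $r+1$ such points $c_i$ whose values $|c_i-o|^2$ differ by at most $\rho^2/2$. For $i\ne l$, it follows that $(c_i-o)^{\mathsf T}(c_i-c_l)\in[\rho^2/4,8\rho^2]$. Thus the affine function

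$$\ell_i(x)=1-\frac{(c_i-o)^{\mathsf T}(c_i-x)}{8\rho^2}$$

satisfies $\ell_i(c_i)=1$, $\ell_i(c_l)\in[0,31/32]$ and $|\nabla\ell_i|\le1/(4\rho)$.

For a polynomial $Q=\sum_j\langle T_j,(x-c)^{\otimes j}\rangle$ with symmetric tensors $T_j$, put $\|Q\|_{c,\sigma}=\sum_j\sigma^j|T_j|$. This norm is submultiplicative. Hence $s_i=\ell_i^{100}$ satisfies

$$\|1-s_i\|_{c_i,\sigma}\le0.1,\qquad\|s_i\|_{c_l,\sigma}\le0.1\quad(l\ne i).$$

Let $H(s)=\sum_{j>n/2}\binom njs^j(1-s)^{n-j}$. Then $1-H(s)=H(1-s)$, and $\|s\|\le0.1$ implies $\|H(s)\|\le2^n\,0.11^{n/2}$. Let $\mathcal E_l$ be the functional attached to $c_l$. The polynomials $Q_i=H(s_i)$ have degree at most $t$ and satisfy

$$|\mathcal E_lQ_i-1_{i=l}|\le\sqrt{t+2}\;0.44^{n/2}.$$

Also $\|\ell_i\|_{0,1}\le2/\sigma$, so $\|Q_i\|_{0,1}\le(3/\sigma)^t$. Replace the moment vector of each $\mathcal E_l$ by its nearest point in $V_S$. This changes each entry $\mathcal E_lQ_i$ by at most $\sqrt{t+2}\,\eta(3/\sigma)^t$. The resulting matrix has size $r+1$ and rank at most $r$. Yet its entries differ from those of the identity by less than $1/(r+1)$, so it is invertible. This contradiction proves the claim.

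By the claim, the admissible points of a ball of radius $2\rho$ are covered by $8r$ balls of radius $\rho$. Halving repeatedly, all admissible points are covered by $(2/\sigma)^{O(\log r)}$ balls of radius $K\sigma$. This also bounds the size of any $3K\sigma$-separated set of admissible points.

Now arrange the coordinates in a balanced binary tree. At each leaf, use a grid of $[-1,1]$ with mesh $\sigma_0$. Suppose that the lists of two siblings approximate every solution within $\sigma'$. Form their product, keep the $2\sigma'$-admissible points, and extract a maximal $6K\sigma'$-separated subset. The new list approximates every solution within $8K\sigma'$, and has size $(2/\sigma_0)^{O(\log r)}$. At the root the error is at most $\epsilon$. $\blacksquare$

### 2) Listing Gaussian parameters

*Lemma 4 (Local List):* Consider any mixture of $k$ laws on $\mathbb R^p$ with two observations per source, and let $\epsilon\in(0,\frac12]$. At cost $(pk/\epsilon)^{O(\log^2k)}$, one computes a list of pairs $(\mu,C)$ with the following property. With probability at least $1-\epsilon$, every Gaussian class with $w_a\ge\epsilon$, $|\mu_a|\le1$ and $C_a\preceq I_p$ has an entry such that $|\mu-\mu_a|\le\epsilon$ and $\|C-C_a\|_F\le\epsilon$.

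*Proof:* Put $\epsilon_1=(\epsilon/(3pk))^4$. Take $t,\eta$ from Lemma 3 with $r=k^3$ and accuracy $\epsilon_1$. Apply Lemma 1 to $Y=(x^{\otimes j})_{j\le2t}$. For the classes concerned, $\mathrm E[|Y|^2\mid a]\le(2pt)^{O(t)}$. For any $\eta'=(\epsilon/(pk))^{O(\log k)}$, we thus obtain a space $U$ of dimension at most $k$ that is within $\eta'$ of each $m_a=\mathrm E[Y\mid a]$.

Let $x_0,x_1,x_2$ be independent with law $P_a$, and let $\omega=e^{2\pi\mathrm i/3}$. The vector $z=(x_0+\omega x_1+\omega^2x_2)/\sqrt3$ has law $\mathcal{CN}(0,C_a)$. The vector $z'=(x_0+\mathrm ix_1)/(1+\mathrm i)$ is circularly symmetric around $\mu_a$. By Wick's formula,

$$(C_au)^{\otimes j}=\frac1{j!}\,\mathrm E\big[(u^{\mathsf T}z)^j\,\bar z^{\otimes j}\big],\qquad\mu_a^{\otimes j}=\mathrm E\big[z'^{\otimes j}\big].$$

Expand the right sides and take real parts. For a unit vector $u$, this expresses $((C_au)^{\otimes j})_{j\le t}$ as $\Lambda_u(m_a^{\otimes3})$, where $\Lambda_u$ is a known linear map of norm $2^{O(t)}$. The space $\Lambda_u(U^{\otimes3})$ has dimension at most $k^3$. Its distance to that vector is at most $2^{O(t)}|m_a|^2\eta'$, which is at most $\eta$ for a suitable $\eta'$.

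For any unit $u$, Lemma 3 therefore gives a list $\mathcal C_u$ of size at most $N=\epsilon_1^{-O(\log k)}$, with a point within $\epsilon_1$ of each $C_au$. In the same way it gives a list for the means.

It remains to assemble the matrices. Compute $\mathcal C_{e_1},\ldots,\mathcal C_{e_p}$ for the canonical basis. Then draw $u_1,\ldots,u_T$ uniformly on the unit sphere. For every choice of $y_l\in\mathcal C_{u_l}$, $l\le T$, form a matrix whose $i$-th column is any $c\in\mathcal C_{e_i}$ such that

$$|u_l^{\mathsf T}c-e_i^{\mathsf T}y_l|\le2\epsilon_1\quad\text{for all }l.$$

Skip the choice if some column has no such $c$.

Consider a choice with $|y_l-C_au_l|\le\epsilon_1$ for all $l$. Since $C_a$ is symmetric, the point of $\mathcal C_{e_i}$ nearest to $C_ae_i$ passes the test. Conversely, any $c$ that passes has $|u_l^{\mathsf T}(c-C_ae_i)|\le3\epsilon_1$ for all $l$. If $|c-C_ae_i|\ge\sqrt{\epsilon_1}$, this has probability at most $(3\sqrt{p\epsilon_1})^T\le\epsilon_1^{T/4}$.

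There are at most $kpN$ triples $(a,i,c)$. So some $T=O(\log k)$ excludes all these events with probability at least $1-\epsilon/2$. The matrix obtained, once symmetrized, is then within $\sqrt{p\epsilon_1}\le\epsilon$ of $C_a$. Pairing the matrices with the means gives at most $N^{T+1}$ entries. $\blacksquare$

### 3) Decreasing the noise level

We identify laws with their densities. Let $\xi=\delta^2/100$. Call a class *heavy* if $w_a\ge w_0$, where $w_0\le1/k$ is fixed in part 4.

Say that $\mathcal N(m,S)$ is a *$B$-frame* for $\mathcal N(\mu,C)$ if

$$B^{-1}S\preceq C\preceq BS\qquad\text{and}\qquad|S^{-1/2}(\mu-m)|^2\le B .$$

If two Gaussians have overlap $\int\sqrt{GG'}\ge\beta$, each is a $20\beta^{-5}$-frame for the other. Indeed, the overlap can only increase under projection on a line. For standard deviations $s_1,s_2$ and mean difference $h$, it equals

$$\Big(\frac{2s_1s_2}{s_1^2+s_2^2}\Big)^{1/2}\exp\Big(-\frac{h^2}{4(s_1^2+s_2^2)}\Big). \tag{7}$$

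In every direction, the variance ratio is therefore at most $4\beta^{-4}$, and $h^2\le20\beta^{-5}\min(s_1,s_2)^2$.

Adding independent noise to each observation simulates the classes $P_a^\sigma=\mathcal N(\mu_a,C_a+\sigma I_p)$. We take $\sigma=1,\frac12,\frac14,\ldots$ until $\sigma\le\tau$, and finally $\sigma=0$. Consecutive covariances differ by a factor at most two.

At each level we maintain a set $\mathcal R$ of at most $r_0=O(p\log(2/\tau)/w_0)$ Gaussians that contains a $B$-frame for every heavy $P_a^\sigma$, where $B=O(r_0^5)$. At $\sigma=1$, the set $\{\mathcal N(0,I_p)\}$ suffices. Each later level is reached in two steps.

*Refinement.* The previous frames are $2B$-frames at the new level. For each $\mathcal N(m,S)\in\mathcal R$, transform the noisy data by $x\mapsto(2BS)^{-1/2}(x-m)$. A class framed by this Gaussian now has mean of norm at most one, and covariance between $(2B)^{-2}I_p$ and $I_p$.

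Apply Lemma 4 with a sufficiently small $\epsilon=(w_0/L)^{O(1)}$, and transform back. Let $\mathcal L$ collect the resulting Gaussians whose covariance is at least $\tau I_p/2$. Then

$$|\mathcal L|\le(L/w_0)^{O(\log^2k)}, \tag{8}$$

and every heavy class has some $g_a\in\mathcal L$ with $\mathrm{KL}(P_a^\sigma\|g_a)=O(B^4\epsilon^2)\le\xi$.

*Pruning.* Draw a fresh sample from $\sum_aw_aP_a^\sigma$. Restart from $\mathcal R=\{\mathcal N(0,I_p)\}$, and write $F=\max_{G\in\mathcal R}G$. While some $g\in\mathcal L$ exceeds $2F$ on a fraction at least $w_0/4$ of the sample, add it to $\mathcal R$.

Each addition raises the sample mean of $\log F$ by at least $(w_0/4)\log2$. This mean starts above $-O(p)$, by Chebyshev's inequality for the sample mean of $|x|^2$. It never exceeds $\frac p2\log(1/\tau)$. The procedure therefore stops with $|\mathcal R|\le r_0$.

There are at most $|\mathcal L|2^{|\mathcal L|}$ possible sets $\{g>2F\}$. By Hoeffding's inequality, a sample of size $(|\mathcal L|L/w_0)^{O(1)}$ estimates all their probabilities within $w_0/4$. So at termination $P_a^\sigma(g_a>2F)\le\frac12$ for each heavy class.

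By Pinsker's inequality, $d_{\rm TV}(P_a^\sigma,g_a)\le\frac14$. Hence $g_a$ gives mass at least $\frac14$ to $\{g_a\le2F\}$, and mass at least $1/(4r_0)$ to $\{g_a\le2G\}$ for some $G\in\mathcal R$. It follows that $\int\sqrt{g_aG}\ge1/(6r_0)$. Thus $G$ is an $O(r_0^5)$-frame for $g_a$, while $g_a$ is an $O(1)$-frame for $P_a^\sigma$. So $G$ is a $B$-frame for $P_a^\sigma$.

The bounds $r_0$ and $B$ do not depend on the previous level, so nothing accumulates. There are $O(\log(2/\tau))$ levels, and the total failure probability can be made at most $\delta/2$.

### 4) Choosing the weights

Let $\mathcal L$ be the list at $\sigma=0$. For probability vectors $\lambda$ with all $\lambda_g\ge\xi/|\mathcal L|$, put

$$f_\lambda=\sum_g\lambda_g\,g\otimes g,\qquad\ell_\lambda=\log(f_\lambda/f_{\rm unif}),$$

where $f_{\rm unif}$ has uniform weights. The function $\ell_\lambda$ is concave in $\lambda$, is $|\mathcal L|/\xi$-Lipschitz for the maximum norm, and satisfies $|\ell_\lambda|\le M=\log(|\mathcal L|/\xi)$.

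By Hoeffding's inequality on a net, $(|\mathcal L|/\xi)^{O(1)}$ sources estimate $\mathrm E_{\mathbb P_2}\ell_\lambda$ within $\xi$, uniformly in $\lambda$, with probability at least $1-\delta/2$. Projected gradient ascent finds a $\xi$-approximate empirical maximizer $\hat\lambda$ at a cost of the same form.

Let $\mathbb Q$ be the law of a source conditioned on its class being heavy. Then $d_{\rm TV}(\mathbb P_2,\mathbb Q)\le kw_0$, so the two expectations of $\ell_\lambda$ differ by at most $2kw_0M$. By (8), $M=O(\log^2k\,\log(L/w_0))$. We can therefore fix $w_0=L^{-O(1)}$ with $2kw_0M\le\xi$.

Let $\lambda^*$ spread mass $\xi$ uniformly, and put mass $1-\xi$ on the $g_a$ in proportion to the heavy weights. By joint convexity,

$$\mathrm{KL}(\mathbb Q\|f_{\lambda^*})\le2\xi-\log(1-\xi)\le4\xi .$$

Sampling, optimization and the light classes add at most $2\xi$, $\xi$ and $2\xi$, respectively. Hence $\mathrm{KL}(\mathbb Q\|f_{\hat\lambda})\le9\xi$. By Pinsker's inequality,

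$$d_{\rm TV}(\mathbb P_2,f_{\h at\lambda})\le\sqrt{9\xi/2}+\xi\le\delta .$$

The total cost is $L^{O(\log^2k)}$. $\blacksquare$

## Appendix D. Proof of Corollary 1

Run Theorem 2 with accuracy $\epsilon=\delta w^2/20$. Let $f_2$ be its output and $f_1$ its marginal. Given one observation $x,x'$ from each of two sources, set $\kappa=1$ exactly on

$$\hat A=\{f_2(x,x')\ge\tfrac12f_1(x)f_1(x')\}.$$

Write $\mathbb P_1=\sum_aw_aP_a$, and define

$$\mathrm{Loss}(A)=\sum_a\Big(w_a-\frac{w_a^2}2\Big)(P_a\otimes P_a)(A^c)+\frac12\sum_{a\ne b}w_aw_b\,(P_a\otimes P_b)(A).$$

Up to an additive constant, this equals $\frac12\mathbb P_1^{\otimes2}(A)-\mathbb P_2(A)$. The set $\hat A$ minimizes the plug-in version of this expression, which differs from it by at most $2\epsilon$.

The maximum likelihood classifier with known parameters errs on class $a$ with probability at most $\sum_{b\ne a}\int\sqrt{P_aP_b}\le\epsilon$. The set on which it gives $x$ and $x'$ the same label therefore has loss at most $3\epsilon$. Hence $\mathrm{Loss}(\hat A)\le7\epsilon\le\delta w^2/2$. Every coefficient in the loss is at least $w^2/2$, so every error probability is at most $\delta$. $\blacksquare$
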